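# Jammed Anarchy: The Worst Pure Equilibria of the Many-Strategy Simplex Game

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the simplex game, selfish users with linear payoffs choose among wireless nodes by applying random strategy tables to a broadcast signal. A replica calculation predicts that the best equilibrium is blind to the strengths of the nodes. We ask whether the worst pure equilibrium is blind to them too, and we show that it is not. For fixed nodes and a fixed ratio of signals to users, we determine the pessimistic price of anarchy as first the number of users, and then the number of strategies per user, tends to infinity. It is attained by *jams*: equilibria that are nearly balanced overall but misplace a positive fraction of the users on a bounded number of signals. Below an explicit value of the training parameter, the limit is proportional to the optimum of an integer knapsack problem whose weights are the node strengths. For two strategies per user and a small training parameter, we prove that the worst pure equilibrium is again jammed, and that it is strictly worse than every pure equilibrium of the game with Gaussian tables.

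*Index Terms*—Wireless networks, minority game, price of anarchy, universality, knapsack problem

## I. Introduction

When several wireless networks overlap, their users must spread over the available nodes without a coordinator. Mertikopoulos and Moustakas [1] modelled this with the *simplex game*, an extension of the minority game [2] to $B$ nodes of unequal strengths $y_1,\dots,y_B$. A beacon broadcasts one of $M$ signals, and each of $N$ users responds by consulting one of his $S$ random tables. Using replicas, they found that the inefficiency of the *best* equilibrium depends only on $S$ and on $\alpha=M(B-1)/N$. In particular, the strengths drop out.

The price of anarchy was originally a worst-case notion [3]. That version is set aside in [1], on the grounds that learning should select a good equilibrium. An operator who inherits a population already at equilibrium has no such assurance. So we ask: *are the node strengths also irrelevant to the worst equilibrium?*

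Earlier work might suggest that they are. For the minority game, the best equilibria were studied with replicas in [4], [5], and [5] also gave an annealed count of all equilibria. For random graphs and the Sherrington–Kirkpatrick model, [6] shows, subject to numerically verified conditions, that the highest energy of approximate local optima is universal in the law of the disorder. In the other direction, [7] shows that a localized block of couplings can destroy the universality of the *expected* number of critical points of a spherical spin glass, by means of exponentially rare samples. We know of no earlier determination of the worst equilibrium of the simplex game, or of the minority game with random tables. The failure of universality that we find occurs in typical samples.

The mechanism is simple. A user who changes tables disturbs the balance on all $M$ signals at once, which costs him an amount of order $M$. He will therefore put up with an overload of order $M$ on a single signal. Since $M$ is proportional to $N$, such an overload is macroscopic, and no central limit theorem hides the node on which it occurs.

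In section II we describe these *jams* by a variational problem. In section III we show that, for small $\alpha$, *the worst jam solves an integer knapsack problem* (theorem 4). In section IV we prove that, for large $S$, jams and pure equilibria approximate one another. This gives our main result in section V: *the exact pessimistic price of anarchy over pure equilibria, for every $\alpha$ and $\mathbf y$, as $N\to\infty$ and then $S\to\infty$* (theorem 11). For instance, with two nodes and $\alpha\le 5/12$, it is $0.25\,\alpha$ for equal strengths and $0.48\,\alpha$ for strengths $(0.4,0.6)$. Finally, we show that for small $\alpha$ *the worst pure equilibrium is jammed already when $S=2$* (theorem 12).

The supporting probabilistic estimates are proved in the appendices. Throughout, $B\ge2$, $S\ge 2$ and $\mathbf y$ are fixed while $N\to\infty$ and $M/N\to\lambda\in(0,\infty)$. "W.h.p." means with probability tending to one in this limit. Unless stated otherwise, constants $c,C>0$ depend only on $\mathbf y$. We write $[n]=\{1,\dots,n\}$ and $y_*=\min_r y_r>0$.

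## II. The Simplex Game and Its Jams

As in [1], the strengths sum to one, and the nodes are vectors $\mathbf q_r\in\mathbb R^{B-1}$ with $\mathbf q_r\cdot\mathbf q_l=\delta_{rl}/y_r-1$. If $r$ has law $\mathbf y$, then $\mathbf q_r$ has mean zero and identity covariance [1, lemmas 2 and 17]. Put
$$d=M(B-1),\qquad \alpha_N=d/N\to\alpha=\lambda(B-1).$$
Strategy $s$ of user $i$ is a vector $\mathbf c_{is}=(\mathbf c^m_{is})_{m\le M}\in\mathbb R^d$. All the entries $\mathbf c_{is}^m$ are independent and equal $\mathbf q_r$ with probability $y_r$.

For a pure profile $\sigma\in[S]^N$, let $\mathbf c_i=\mathbf c_{i\sigma_i}$, $\mathbf b=\sum_i\mathbf c_i$ and $\mathbf z=\mathbf b/d$. The signal-averaged payoff of user $i$ is $-\mathbf c_i\cdot\mathbf b/(MN)$, and the *frustration* is
$$R(\sigma)=\frac{|\mathbf b|^2}{Nd}=\alpha_N|\mathbf z|^2. \tag{1}$$
The profile is a *pure equilibrium* (a pure constrained correlated equilibrium, in the language of [1]) if and only if
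$$(\mathbf c_i-\mathbf c_{is})\cdot\mathbf z\le \big(|\mathbf c_{is}|^2-\mathbf c_{is}\cdot\mathbf c_i\big)/d\quad\text{for all } i,s. \tag{2}$$
Equivalently, no unilateral deviation decreases the potential
$$\Psi(\sigma)=\frac1{2d}\Big(|\mathbf b|^2+\sum_i|\mathbf c_i|^2\Big).$$

*Definition 1:* The *pessimistic price of anarchy* $R^+$ is the maximum of $R(\sigma)$ over all pure equilibria.

We leave out mixed equilibria because they are not asymptotically stable under the replicator dynamics of [1].

Suppose that, on some signal, a fraction $x_r$ of the users connects to node $r$. The aggregate bet on that signal is $N\mathbf q(\mathbf x)$, where $\mathbf q(\mathbf x)=\sum_r x_r\mathbf q_r$, and
$$\mathbf q_r\cdot\mathbf q(\mathbf x)=\frac{x_r}{y_r}-1,\qquad |\mathbf q(\mathbf x)|^2=\sum_r\frac{(x_r-y_r)^2}{y_r}=:\chi^2(\mathbf x). \tag{3}$$
Compared with the least congested node, a user at node $r$ loses
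$$g_{\mathbf x}(r)=\frac{x_r}{y_r}-\min_l\frac{x_l}{y_l}.$$
Note that $\chi^2(\mathbf x)$ is the variance of $g_{\mathbf x}$ under $\mathbf y$.

*Definition 2:* A *jam* on $k\ge1$ signals is the law $\pi$ of a random pattern $(r_1,\dots,r_k)\in[B]^k$. If its marginals are $\mathbf x^1,\dots,\mathbf x^k$, its *imbalance* and its *regret* are
$$\chi^2(\pi)=\sum_j\chi^2(\mathbf x^j),\qquad \kappa(\pi)=\max_{\operatorname{supp}\pi}\ \sum_j g_{\mathbf x^j}(r_j).$$
Allowing all values of $k$, we set
$$\Phi(\alpha,\mathbf y)=\frac1\alpha\sup\{\chi^2(\pi):\kappa(\pi)\le\alpha\}. \tag{4}$$

The constraint in (4) says that no user loses more in the jam than he would lose by changing tables.

## III. Jams and Knapsacks

We first observe that a jam can be relieved continuously.

*Lemma 3:* For every jam $\pi$ and $t\in[0,1]$ there is a jam with imbalance $t^2\chi^2(\pi)$ and regret at most $t\kappa(\pi)$.

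*Proof:* To pass from $\mathbf x^j$ to $\mathbf y+t(\mathbf x^j-\mathbf y)$, one moves mass from nodes with $x^j_r>y_r$ to nodes with $x^j_r<y_r$. Apply such a random move to each coordinate of the pattern. No $g_{\mathbf x^j}(r_j)$ increases. The new marginals have loss functions $t g_{\mathbf x^j}$ and imbalances $t^2\chi^2(\mathbf x^j)$. ∎

A natural way to build a jam is to overload one node per signal as far as its users will tolerate, and to make sure that nobody is caught twice. Overloading node $r$ uses up slightly more than a fraction $y_r$ of the population. This leads to the knapsack problem
$$K(\mathbf y)=\max\Big\{\sum_r n_r\,y_r(1-y_r)\ :\ n_r\in\mathbb Z_{\ge0},\ \sum_r n_ry_r<1\Big\}. \tag{5}$$
Fix a maximizer $(n_r)$ and let $\alpha_0(\mathbf y)=(1-\sum_r n_ry_r)/K(\mathbf y)>0$. One might hope to do better by combining partial overloads of different depths. This turns out to be impossible.

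*Theorem 4 (Knapsack Formula):* For all $\alpha>0$,
$$\Phi(\alpha,\mathbf y)\le\min\{\alpha K(\mathbf y),\,1-y_*\}.$$
Moreover, $\Phi=\alpha K(\mathbf y)$ when $\alpha\le\alpha_0(\mathbf y)$, and $\Phi=1-y_*$ when $\alpha y_*$ is an integer.

*Proof:* Write $v_r=y_r(1-y_r)$ and $v_*=y_*(1-y_*)=\min_r v_r$. Let $\pi$ be a jam with $\kappa(\pi)\le\alpha$.

An *item* is a pair $a=(j,r)$ whose *size* $w_a=g_{\mathbf x^j}(r)/\alpha$ is positive. It has weight $y_a=y_r$, value $v_a=v_r$, and an associated event $E_a=\{r_j=r\}$ of positive probability. The regret constraint reads
$$\sum_a w_a\mathbf 1_{E_a}\le1\quad\text{almost surely}. \tag{6}$$
Indicators of distinct nodes are negatively correlated, so the variance formula for $\chi^2$ gives
$$\frac{\chi^2(\pi)}{\alpha^2}\le\sum_a v_aw_a^2=\int_0^1 2t\,V(t)\,dt, \tag{7}$$
where $V(t)$ is the total value of $A(t)=\{a:w_a>t\}$.

Call a set $A$ of items *closed* if, along with any item, it contains all items of the same signal that are at least as large. On each signal that it meets, a closed set is a proper upper level set of $x^j_r/y_r$. Hence
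$$\sum_{a\in A}y_a<\sum_{a\in A}\mathrm P(E_a)\quad\text{for every nonempty closed } A. \tag{8}$$
This has two consequences. First, a closed set whose events are pairwise disjoint (up to null sets) has value at most $K$. Second, applying (8) to $A(t)$, integrating, and using (6),
$$\int_0^1V\le 1-y_*\le K+v_*. \tag{9}$$
The last inequality holds because $\lceil1/y_*\rceil-1$ copies of the weakest node are feasible in (5).

Let $t_0$ be the least $t\ge 0$ for which the events of $A(t)$ are pairwise disjoint. By (6), $t_0\le\frac12$. Also, $V(t)\le K$ for $t\ge t_0$.

If $t_0>0$, some item $a=(j,r)$ has size exactly $t_0$. For $t\ge1-t_0$, add to $A(t)$ all items of signal $j$ with size at least $t_0$. The resulting set is closed and contains $a\notin A(t)$. Its events are disjoint, since any two of its items on different signals have total size greater than one. Therefore $V(t)\le K-v_*$ for $t\ge1-t_0$.

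Since $V$ is nonincreasing, $\int_0^{t_0}2tV\le t_0\int_0^{t_0}V$. Combining these facts,
$$\begin{aligned}\int_0^12tV&\le t_0\int_0^1V+\int_{t_0}^1(2t-t_0)V\\&\le t_0(K+v_*)+(1-t_0)K-2t_0(1-t_0)v_*\\&=K-t_0(1-2t_0)v_*\le K.\end{aligned}$$
By (7), this proves $\Phi\le\alpha K$.

For the converse, let $\alpha\le\alpha_0$. For each $r$, take $n_r$ signals with marginal $\mathbf x=\mathbf y+\alpha y_r(\mathbf e_r-\mathbf y)$, where $\mathbf e_r$ is the point mass at $r$. Then $g_{\mathbf x}=\alpha\mathbf 1_{\{r\}}$, $\chi^2(\mathbf x)=\alpha^2v_r$ and $x_r=y_r+\alpha v_r$. The probabilities of sitting at the overloaded nodes add up to $\sum_r n_ry_r+\alpha K\le1$, so these events can be made disjoint. The resulting jam has regret $\alpha$ and imbalance $\alpha^2K$.

For the remaining claims, let $\mathbf x$ be any load and put $u=1-\min_l x_l/y_l\in[0,1]$. Then $\mathbf x-\mathbf y=u(\mathbf x'-\mathbf y)$ for a probability vector $\mathbf x'$, so $\chi^2(\mathbf x)\le u(1/y_*-1)$. Since $\sum_r x_rg_{\mathbf x}(r)=\chi^2(\mathbf x)+u$, we get
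$$\chi^2(\mathbf x)\le(1-y_*)\sum_r x_rg_{\mathbf x}(r).$$
Summing over the signals gives $\Phi\le1-y_*$. If $\alpha y_*$ is an integer, equality is attained by sending everybody to the weakest node on $\alpha y_*$ signals. ∎

For two nodes, $K=(\lceil1/y_*\rceil-1)\,y_*(1-y_*)$. For $B$ equal nodes, $K=(1-1/B)^2$. The optimum need not use only the weakest node: for $\mathbf y=(0.26,0.28,0.46)$ it overloads the weakest node twice and the *strongest* node once.

## IV. Jams and Equilibria

### A. Trapping the Users

To turn a jam into an equilibrium we need two facts about random tables. The first, proved in appendix A, says that small families of strategies are nearly orthogonal.

*Lemma 5:* The following hold w.h.p.

(a) All $|\mathbf c_{is}|^2/d$ equal $1+o(1)$, and all inner products of distinct strategies are $o(d)$, uniformly.

(b) Fix $\theta\in(0,\frac14]$ and $\rho>0$ with $2\alpha\rho^2<1$ and
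$$C\rho^2\log\frac{eS}{\alpha\rho^2}\le\theta^2. \tag{10}$$
Then every family of at most $2\rho^2d$ distinct strategies has a Gram matrix with spectrum in $[(1-\theta)d,(1+\theta)d]$.

(c) For all $\mathbf v\in\mathbb R^d$,
$$\sum_i(\mathbf c_{i1}\cdot\mathbf v)^2\le C(1+\alpha)N|\mathbf v|^2,\qquad \sum_i\max_s(\mathbf c_{is}\cdot\mathbf v)^2\le C(\alpha+\log S)N|\mathbf v|^2.$$

By (2) and part (a), w.h.p. every pure equilibrium satisfies
$$(\mathbf c_i-\mathbf c_{is})\cdot\mathbf z\le1+o(1)\quad\text{for all } i,s. \tag{11}$$

The second fact, proved in appendix B, says that a little freedom is enough to balance the signals.

*Lemma 6:* Restrict each user to a nonempty *menu* of his strategies, chosen independently of the tables. Let $Q$ be the minimum of $|\mathbf z|^2$ over the profiles that respect the menus.

(a) There is $\gamma=\gamma(\alpha)>0$ such that, for all $T\ge T_0(\alpha)$: if all but $N/T$ menus have at least $T$ elements, then $Q\le T^{-\gamma}$ w.h.p.

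(b) For each $\nu>0$ and all $\alpha<\alpha_\nu$: if at least $\nu N$ menus have two elements, then $Q\le C_\nu\alpha$ w.h.p. Here $\alpha_\nu,C_\nu>0$ depend only on $\nu$.

Balancing will give us a profile that is only close to an equilibrium, and the moves of the dissatisfied users could conceivably dissolve the jam. An energy barrier prevents this. The argument follows the pattern of Newman's proof that Hopfield memories are stable [8].

*Lemma 7:* Fix $\eta\in(0,1)$ and suppose that the conclusion of lemma 5(b) holds for $\rho$ and $\theta=\eta/4$. Put $\xi=\eta\rho/10$. Let a profile $\sigma^0$ and a vector $\mathbf z^*$ satisfy $|\mathbf z(\sigma^0)-\mathbf z^*|\le\xi$ and
$$\sum_i\max_s\big[(\mathbf c_{i\sigma^0_i}-\mathbf c_{is})\cdot\mathbf z^*-(1-\eta)\big]_+\le\xi^2d. \tag{12}$$
Then, for large $N$, there is a pure equilibrium with $|\mathbf z-\mathbf z^*|\le2\rho$.

*Proof:* Let $\sigma$ differ from $\sigma^0$ at $j\le h:=\lfloor\rho^2d\rfloor$ users, and put $\Delta=\mathbf b(\sigma)-\mathbf b(\sigma^0)$. By lemma 5(b), $2(1-\theta)jd\le|\Delta|^2\le2(1+\theta)jd$. In particular, $|\mathbf z(\sigma)-\mathbf z^*|\le2\rho$. Moreover,
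$$\begin{aligned}\Psi(\sigma)-\Psi(\sigma^0)&\ge\Delta\cdot\mathbf z^*-\xi|\Delta|+\frac{|\Delta|^2}{2d}-\theta j\\&\ge-(1-\eta)j-\xi^2d-2\xi\sqrt{jd}+(1-2\theta)j\\&\ge\frac{\eta j}4-\frac{\eta\rho^2d}{20},\end{aligned}$$
where we used $2\xi\sqrt{jd}\le\eta j/4+4\xi^2d/\eta$. This is positive at $j=h$. So a minimizer of $\Psi$ on the Hamming ball of radius $h$ about $\sigma^0$ lies strictly inside the ball, and it is a pure equilibrium. ∎

The barrier has height of order $N$. In particular, no sequence of weakly profitable deviations leads from this equilibrium out of the ball.

### B. From Jams to Equilibria

*Proposition 8:* Let $\pi$ be a jam on $k$ signals with $\kappa(\pi)<\alpha$, and put
$$\mathbf z^*=\alpha^{-1}\big(\mathbf q(\mathbf x^1),\dots,\mathbf q(\mathbf x^k),0,\dots,0\big).$$
For all large $S$, w.h.p. there is a pure equilibrium with $|\mathbf z-\mathbf z^*|\le2/\log S$.

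*Proof:* Choose $\eta\in(0,1)$ with $\kappa(\pi)\le(1-\eta)\alpha$. Assign to the users target patterns in the support of $\pi$ whose empirical law tends to $\pi$. A user's menu consists of his strategies that follow his target on the first $k$ signals. If there are fewer than $T=\lfloor y_*^kS/2\rfloor$ of these, call him *exceptional* and give him the menu $\{1\}$ instead. By Chernoff's bound, w.h.p. there are at most $2e^{-T/4}N\le N/T$ exceptional users.

The menus are independent of the entries on the other $M-k$ signals. Applying lemma 6(a) to those signals, we obtain a profile $\sigma^0$ with
$$|\mathbf z(\sigma^0)-\mathbf z^*|\le T^{-\gamma/2}+O(e^{-T/4})+o(1),$$
where the implied constant does not depend on $S$. By (3), only exceptional users contribute to (12), and their total contribution is $O(e^{-T/4}N)$. For large $S$, the radius $\rho=1/\log S$ satisfies (10), and both errors meet the requirements of lemma 7. ∎

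### C. From Equilibria to Jams

The converse is more delicate. The many weakly unbalanced signals may add little to the frustration, yet they can still shift a user's payoffs by as much as the jam does. We must show that this noise cannot hold users in a jam whose regret exceeds $\alpha$. The tool is the next lemma, proved in appendix A. Put $\ell=\lfloor(\log S)^{1/4}\rfloor$, and let $\mathbf c$ denote a fresh random strategy.

*Lemma 9:* For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all large $S$, the following hold w.h.p.

(a) For every closed halfspace $H\subset\mathbb R^d$ with $\mathrm P(\mathbf c\in H)>S^{-1/2}$, all but $\delta N$ users own a strategy in $H$.

(b) Let $J$ be any set of $L\in[\ell,\ell^2]$ signals, fix any pattern of nodes on $J$, and let $\mathbf u\in\mathbb R^d$ be any vector vanishing on $J$ with $|\mathbf u|^2\le\varepsilon/L$. Then all but $\delta N$ users $i$ own a strategy $s$ that follows the pattern and satisfies $\mathbf c_{is}\cdot\mathbf u\le\min_t\mathbf c_{it}\cdot\mathbf u+\delta$.

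Given a profile, order the signals so that $a_m=|\mathbf z^m|$ is nonincreasing, and let $\tau(k)=\sum_{m>k}a_m^2$. Let $\mathbf x^m$ be the load on signal $m$, and let $r_i^m$ be the node that user $i$ chooses on it.

*Proposition 10:* For every $\delta\in(0,1)$ and all large $S$, w.h.p. every pure equilibrium has the following two properties:

(i) $\tau(k)\le C/k$ for $1\le k\le\ell^2$;

(ii) $\sum_{m\le\ell}g_{\mathbf x^m}(r_i^m)\le\alpha(1+2\delta)$ for all but $\delta N$ users.

*Proof:* We use a block decomposition in the manner of [9]. Split the signals into their $\ell^2$ residue classes modulo $\ell^2$. Let $\beta_j$ be the norm of $\mathbf z$ on the class of $j\in[\ell^2]$, and put $\Lambda=\sum_j\beta_j\ge|\mathbf z|$.

The contributions of the classes to $\mathbf c\cdot\mathbf z$ are independent and centered, with variances $\beta_j^2$ and fourth moments at most $C\beta_j^4$. By the Hölder and Paley–Zygmund inequalities, each is at most $-c_0\beta_j$ with probability at least $c_0=c_0(\mathbf y)>0$. Hence, for large $S$,
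$$\mathrm P(\mathbf c\cdot\mathbf z\le-c_0\Lambda)\ge c_0^{\ell^2}>S^{-1/2}.$$
Apply lemma 9(a) with a small constant $\delta_0=\delta_0(\alpha,\mathbf y)$. By (11), all but $\delta_0N$ users have $\mathbf c_i\cdot\mathbf z\le2-c_0\Lambda$. The others have $\mathbf c_i\cdot\mathbf z\le2+\mathbf c_{i1}\cdot\mathbf z$. Summing, and using Cauchy–Schwarz with lemma 5(c),
$$0\le d|\mathbf z|^2=\sum_i\mathbf c_i\cdot\mathbf z\le N\Big(2-(1-\delta_0)c_0\Lambda+\sqrt{C(1+\alpha)\delta_0}\,\Lambda\Big).$$
For small $\delta_0$ this gives $\Lambda\le4/c_0$.

Since $\beta_j\ge a_j$, we have $\sum_{m\le\ell^2}a_m\le\Lambda$, and so $ma_m\le\Lambda$ for $m\le\ell^2$. Monotonicity also gives $\beta_j^2\ge\tau(\ell^2)/\ell^2$ for every $j$, so $\ell^2\tau(\ell^2)\le\Lambda^2$. Therefore
$$\sum_{k=1}^{\ell^2}\tau(k)=\sum_{m\le\ell^2}(m-1)a_m^2+\ell^2\tau(\ell^2)\le2\Lambda^2. \tag{13}$$
As $\tau$ is nonincreasing, (i) follows.

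Because $\sum_{L=\ell}^{\ell^2}1/L\ge\log\ell$, inequality (13) also yields a scale $L\in[\ell,\ell^2]$ with $L\tau(L)\le2\Lambda^2/\log\ell$. For large $S$, this is below the $\varepsilon$ of lemma 9. Apply lemma 9(b) with $J=[L]$, with $\mathbf u$ equal to $\mathbf z$ outside $J$, and with the pattern of least congested nodes. For all but $\delta N$ users, the resulting strategy $s$ satisfies
$$(\mathbf c_i-\mathbf c_{is})\cdot\mathbf z\ge\frac1{\alpha_N}\sum_{m\le L}g_{\mathbf x^m}(r_i^m)-\delta.$$
Comparing with (11) proves (ii). ∎

## V. The Pessimistic Price of Anarchy

### A. Many Strategies

We can now identify all the frustration levels that pure equilibria attain.

*Theorem 11 (Relevance of Node Strengths):* Fix $\mathbf y$, $\alpha=\lambda(B-1)$ and $\varepsilon>0$. For all $S\ge S_0(\varepsilon,\alpha,\mathbf y)$, w.h.p. the set
$$\{R(\sigma):\sigma\text{ is a pure equilibrium}\}$$
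is within Hausdorff distance $\varepsilon$ of the interval $[0,\Phi(\alpha,\mathbf y)]$. In particular, as $N\to\infty$ and then $S\to\infty$, $R^+$ tends to $\Phi(\alpha,\mathbf y)$ in probability. If $\alpha\le\alpha_0(\mathbf y)$, this reads
$$R^+\longrightarrow\lambda(B-1)\,K(\mathbf y). \tag{14}$$

*Proof:* By lemma 3, each number in $[0,\Phi)$ equals $\chi^2(\pi)/\alpha$ for a jam with $\kappa(\pi)<\alpha$. In proposition 8 we have $\alpha|\mathbf z^*|^2=\chi^2(\pi)/\alpha$, so by (1) some equilibrium approximates that number. Applying this to a finite grid of levels gives one half of the claim.

For the other half, fix $k$ and $\delta$, and take $S$ large enough that $\ell\ge k$ and proposition 10 applies. Given an equilibrium, let $\pi$ be the empirical law of the users' patterns on its $k$ most unbalanced signals. By (1), (3) and proposition 10(i),
$$R(\sigma)\le\chi^2(\pi)/\alpha_N+C\alpha_N/k.$$
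By proposition 10(ii), $\pi$ belongs to the set $\mathcal P_\delta$ of laws on $[B]^k$ under which $\sum_jg_{\mathbf x^j}(r_j)\le\alpha(1+2\delta)$ with probability at least $1-\delta$.

The laws on $[B]^k$ form a compact set, and $g_{\mathbf x}$ is continuous in $\mathbf x$. So any limit of elements of $\mathcal P_\delta$ as $\delta\to0$ has regret at most $\alpha$, and
$$\limsup_{\delta\to0}\ \sup_{\mathcal P_\delta}\chi^2\le\alpha\Phi.$$
Choosing $k$ large, then $\delta$ small, and then $S$ large completes the proof. ∎

Thus neither of the two reductions that [1] obtains for the best equilibrium extends to the worst one. The strengths matter, as the two-node example of the introduction shows. And even for equal nodes, the limit $\alpha(1-1/B)^2$ in (14) is not a function of $\alpha$ alone. Sophistication drives the frustration of the best equilibrium to zero, but it leaves the worst one bounded away from zero.

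### B. Two Strategies

Jams do not need many strategies. Let $v_*=y_*(1-y_*)\le\frac14$, and let $n$ be the largest integer with $(1-2v_*)^{n-1}>\frac13$. Since $1-2v\ge2^{-4v}$ on $[0,\frac14]$, the maximality of $n$ gives
$$nv_*\ge\frac{\ln3}{4\ln2}>\frac1{4\ln2}. \tag{15}$$

*Theorem 12 (Jams with Two Strategies):* Let $S=2$. For every $\mathbf y$ and $\varepsilon>0$ there are $\alpha_1,c_1>0$ such that, for $\alpha<\alpha_1$, w.h.p.:

(i) $R^+\ge\alpha(nv_*-\varepsilon)$;

(ii) every pure equilibrium with $\max_{m,r}|x^m_r-y_r|\le c_1\alpha$ has $R\le\alpha\big(\frac1{4\ln2}+\varepsilon\big)$.

If the entries $\mathbf c^m_{is}$ are replaced by standard Gaussian vectors, the bound in (ii) holds w.h.p. for all pure equilibria.

By (15), for small $\alpha$ the worst pure equilibrium must therefore misplace a positive fraction of the users on some signal. For the minority game, $nv_*=\frac12$, whereas $1/(4\ln2)\approx0.361$.

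*Proof:* (i) Fix a weakest node, with vector $\mathbf q_*$, and a small $\eta>0$. For a given user, let $X_s$ count the signals in $[n]$ on which strategy $s$ points to that node, and put $D=X_1-X_2$. Select a strategy as follows:

- if $|D|\ge2$, take the one with the smaller count;
- if $|D|=1$, take the one with the larger count with probability $p$;
- if $D=0$, toss a fair coin.

With $P_1=\mathrm P(|D|=1)$, the mean selected count exceeds $ny_*$ by
$$\tfrac12\big[(2p-1)P_1-\mathbf E\big(|D|;\,|D|\ge2\big)\big].$$
This is negative at $p=0$. Since $\mathbf ED^2=2nv_*$, we have $\mathbf E(|D|;|D|\ge2)\le(2nv_*-P_1)/2$. Also $P_1\ge2nv_*(1-2v_*)^{n-1}>\frac23nv_*$. So the excess is positive at $p=1$, and for small $\alpha$ we can choose $p$ to make it $(1-\eta)\alpha nv_*$.

The rule is symmetric in the $n$ signals and does not distinguish among the other nodes. Hence, on each of these signals, $\mathbf z^m$ converges in probability to $(1-\eta)y_*\mathbf q_*$. Let $\mathbf z^*$ take this value on $[n]$ and vanish elsewhere. Then
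$$|\mathbf z^*|^2=(1-\eta)^2nv_*,\qquad \mathbf c_{is}\cdot\mathbf z^*=(1-\eta)(X_s-ny_*).$$

If a user's two strategies agree on $[n]$, keep both in his menu; otherwise keep only the selected one. W.h.p. at least $y_*^nN/2$ users keep both. Lemma 6(b), applied to the other signals, gives a profile $\sigma^0$ with $|\mathbf z(\sigma^0)-\mathbf z^*|\le C\sqrt\alpha$, and the left side of (12) vanishes by construction. For small $\alpha$, lemma 7 applies with $\rho=\alpha^{1/4}$, which proves (i).

(ii) Put $A_i=(\mathbf c_{i1}+\mathbf c_{i2})\cdot\mathbf z$ and $D_i=(\mathbf c_{i1}-\mathbf c_{i2})\cdot\mathbf z$. For $\eta\in(0,1)$, let $\psi(t)$ equal $|t|$ for $|t|\le1+\eta$ and $-|t|$ for $|t|\ge1+2\eta$, with linear interpolation in between. We have $2\mathbf c_i\cdot\mathbf z=A_i\pm|D_i|$, and by (11) the plus sign requires $|D_i|\le1+\eta$. So every equilibrium satisfies
$$0\le\frac1N\sum_i\big(A_i+\psi(D_i)\big). \tag{16}$$

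Let $\varphi$ be a fixed 1-Lipschitz function, let $Z>0$ be fixed, and put $e(\alpha)=C\sqrt{\alpha\log(1/\alpha)}$ for $\alpha\le\frac12$. W.h.p., uniformly over all vectors with $|\mathbf z|\le Z$, the averages of $A_i$ and of $\varphi(D_i)$ are within $Ze(\alpha)$ of their expectations at fixed $\mathbf z$. Indeed, the sub-Gaussian Hoeffding bound gives this on a net of mesh $Z\sqrt\alpha$, which has at most $(3/\sqrt\alpha)^d$ points, and lemma 5(c) extends it to the ball.

Use this first with $\varphi(t)=|t|$ and $Z=1$. Since $\psi(t)\le4-|t|$ and $\mathbf E|D_1|\ge c|\mathbf z|$, homogeneity and (16) give $|\mathbf z|\le C$ for small $\alpha$. Using it again for $\psi$, whose Lipschitz constant is at most $5/\eta$, we get $\mathbf E\psi(D_1)\ge-Ce(\alpha)/\eta$.

The Wasserstein distance between a sum of independent centered variables and the Gaussian of the same variance is at most an absolute constant times the sum of the third absolute moments divided by that variance [10]. For $D_1$, this is at most $C\max_m|\mathbf z^m|$. So, with $G\sim N(0,2|\mathbf z|^2)$,
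$$-\frac C\eta\Big(e(\alpha)+\max_m|\mathbf z^m|\Big)\le\mathbf E\psi(G)\le\frac{2|\mathbf z|}{\sqrt\pi}\Big(1-2\exp\Big(-\frac{(1+2\eta)^2}{4|\mathbf z|^2}\Big)\Big).$$
If $\eta$ is small in terms of $\varepsilon$, the right side is negative and bounded away from zero whenever $|\mathbf z|^2\ge1/(4\ln2)+\varepsilon/2$. The hypothesis gives $\max_m|\mathbf z^m|\le Cc_1$, so this range is excluded for small $c_1$ and $\alpha$.

For Gaussian entries, lemma 5 and the net bound hold with the same proofs. The variable $D_1$ is then exactly Gaussian, so the term $\max_m|\mathbf z^m|$ is absent. ∎

## VI. Conclusions

Averaging payoffs over a training signal allows an equilibrium to hide a macroscopic failure in a few signals. With many strategies, these jams account for all the frustration levels of pure equilibria, and the worst level is given by (4). For a small training parameter it is given by the knapsack problem (5), so it depends on the arithmetic of the node strengths. With two strategies and a small training parameter, jams already make the worst pure equilibrium strictly worse than in the Gaussian game.

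Our results concern the linear payoffs that define the simplex game. For a fixed small $S$, we have neither determined the exact value of $R^+$ nor shown that it varies with $\mathbf y$. We also make no claim that learning from an unbiased start leads into a jam.

## Appendix A
### Properties of Random Tables

*Proof of lemma 5:* Part (a) follows from Bernstein's inequality and a union bound.

For the other parts we use [11, theorem 4.6.1]. If $G$ is an $n\times k$ matrix with independent, centered, uniformly sub-Gaussian entries of unit variance, then with probability at least $1-2e^{-t^2}$,
$$\|G^{\mathsf T}G-nI\|\le C\big(\sqrt n(\sqrt k+t)+(\sqrt k+t)^2\big).$$
A family of $k$ strategies gives $B-1$ such matrices of size $M\times k$, one for each coordinate of $\mathbb R^{B-1}$. Its Gram matrix is the sum of theirs.

For (b), take $k=\lfloor2\rho^2d\rfloor$ and $t^2=2k\log(eNS/k)$, and sum over all families. For (c), take $k=N$. Use $t^2=N$ for the family $(\mathbf c_{i1})$, and use $t^2=2N\log S$ with a union bound over the $S^N$ profiles for the second inequality. ∎

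*Proof of lemma 9:* (a) We use the $\epsilon$-net theorem [12]. For a class of VC dimension $D$, the probability that $n\ge\max\{D,8/p\}$ independent samples miss some member of measure greater than $p$ is at most $2(2en/D)^D2^{-pn/2}$. Apply it to halfspaces, with $D=d+1$, $p=S^{-1/2}$, and the $\lceil\delta N\rceil S$ strategies of a given set of $\lceil\delta N\rceil$ users. After summing over at most $2^N$ such sets, the failure probability is at most
$$\exp\big(N\big[C(1+\alpha)\log S-c\delta\sqrt S\big]\big),$$
which tends to zero when $S$ is large.

(b) First fix $J$, the pattern, $\mathbf u$ and a user. Let $I\subset[S]$ be the set of his strategies that follow the pattern. This set is independent of the numbers $Y_s=\mathbf c_{is}\cdot\mathbf u$. Moreover $|I|\ge y_*^LS/2$, except with probability at most $\exp(-y_*^LS/8)$.

Given such an $I$, cover $[S]$ by at most $3y_*^{-L}$ sets of size $|I|$. The minima of $Y_s$ over these sets and over $I$ all have the same law. Each is a concave, $|\mathbf u|$-Lipschitz function of independent bounded vectors. By Talagrand's convex distance inequality [13], each deviates from the common median by more than $\delta/6$ with probability at most $4\exp(-c\delta^2/|\mathbf u|^2)$. Hence
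$$\mathrm P\Big(\min_{I}Y_s>\min_{[S]}Y_s+\frac\delta3\Big)\le16y_*^{-L}e^{-c\delta^2L/\varepsilon}+e^{-y_*^LS/8}\le e^{-\ell},$$
provided that $\varepsilon\le1$ is small and $S$ is large. The probability that more than $\delta N/2$ users fail in this way is at most $2^Ne^{-\ell\delta N/2}$.

There are polynomially many choices of $J$ and of the pattern. For each, the admissible vectors $\mathbf u$ have a net of mesh $1/\log S$ with at most $(3\log S)^d$ points. Since $\log\log S=o(\ell)$, a union bound covers all of these choices.

Finally, let $\mathbf u$ be arbitrary and let $\mathbf u'$ be the nearest net point. By lemma 5(c), for large $S$ at most $\delta N/2$ users have $\max_s|\mathbf c_{is}\cdot(\mathbf u-\mathbf u')|>\delta/3$. Every user outside the two exceptional sets has the required strategy. ∎

## Appendix B
### Balancing the Remaining Signals

Here we prove lemma 6. We pass to Gaussian tables by Lindeberg's method, as in [14]. We then combine a second moment computation, of the kind used for Gaussian vector balancing [15], with concentration, following Frieze [16]. Put $\mathbf X(\sigma)=\mathbf b(\sigma)/\sqrt N$, so that $\alpha_NQ=\min_\sigma|\mathbf X(\sigma)|^2/d$. All profiles respect the menus.

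*Reduction to Gaussian tables.* For fixed $\beta>0$, let
$$F=-\frac1{\beta d}\log\sum_\sigma e^{-\beta|\mathbf X(\sigma)|^2},\qquad\text{so that}\quad|F-\alpha_NQ|\le\frac{\log S}{\beta\alpha_N}.$$
Let $f$ have three bounded derivatives, and replace the entries one at a time by standard Gaussian vectors. In this paragraph, constants may depend on $\beta$ and $f$.

Multiply the current entry $\mathbf a=\mathbf c^m_{is}$ by $t\in[0,1]$. Then $|\mathbf X|^2$ is quadratic in $t$, with derivatives bounded by $2|\mathbf a||\mathbf X^m|/\sqrt N$ and $2|\mathbf a|^2/N$. It follows that
$$|\partial_t^3f(F)|\le Cd^{-1}N^{-3/2}|\mathbf a|^3\big(1+\langle|\mathbf X^m|^3\rangle\big),$$
where $\langle\cdot\rangle$ is the Gibbs average. The factor $e^{-\beta|\mathbf X^m|^2}$ is decreasing in $|\mathbf X^m|$, so deleting it from the Gibbs weights can only increase $\langle|\mathbf X^m|^3\rangle$. The remaining weights are independent of the entries on signal $m$. The expectation of the right side is therefore at most $Cd^{-1}N^{-3/2}$.

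The first two moments of the entries agree, so Taylor's formula shows that the $NSM$ replacements change $\mathbf Ef(F)$ by $O(N^{-1/2})$. Taking $\beta$ large and $f$ a smoothed step function, we see that any constant upper bound on $Q$ that holds w.h.p. for Gaussian tables also holds for ours, with an arbitrarily small loss. From now on the tables are Gaussian.

*The second moment.* Let $\mathbf X,\mathbf X'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $tI$. For $\mathbf u\in\mathbb R^d$ and $\beta>0$, put $w(\mathbf X)=e^{-\beta|\mathbf X+\mathbf u|^2/2}$ and $\omega=\beta/(1+\beta)$. Gaussian integration gives $\mathbf Ew=(1+\beta)^{-d/2}e^{-\omega|\mathbf u|^2/2}$ and
$$\frac{\mathbf E\,w(\mathbf X)w(\mathbf X')}{(\mathbf Ew)^2}=(1-\omega^2t^2)^{-d/2}\exp\Big(\frac{\omega^2t|\mathbf u|^2}{1+\omega t}\Big)\le(1+\beta)^{dt^2/2}e^{|t||\mathbf u|^2}. \tag{17}$$
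The inequality uses the convexity of $s\mapsto-\log(1-\omega^2s)$.

Consider a finite family of such vectors, each a normalized signed sum of independent standard Gaussian vectors from a common pool. Let $W$ be the minimum of $|\mathbf X+\mathbf u|$ over the family. Suppose that (17), averaged over all pairs, is at most $e^H$. By the Paley–Zygmund inequality, with probability at least $e^{-H}/4$ some member has $w\ge\mathbf Ew/2$. Since $W$ is a 1-Lipschitz function of the pool, Gaussian concentration then gives, w.h.p.,
$$W\le\sqrt{\frac{d\log(1+\beta)+|\mathbf u|^2+2\log2}{\beta}}+\sqrt{2H}+o(\sqrt N). \tag{18}$$

*Part (a).* Take the family $\mathbf X(\sigma)$, with $\mathbf u=0$ and $1+\beta=T^{1/\alpha}$. Here $t\in[0,1]$ is the fraction of users on which two profiles agree. So (17) is at most $\Gamma^{Nt}$, where $\Gamma=(1+\beta)^{\alpha_N/2}\to\sqrt T$. Its average over pairs is at most
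$$\Gamma^{N/T}(1+\Gamma/T)^N\le e^{3N/\sqrt T}.$$
By (18),
$$\sqrt{\alpha Q}\le\sqrt{\frac{\log(1+\beta)}\beta}+\sqrt{\frac6{\alpha\sqrt T}}+o(1),$$
which decays as a power of $T$.

*Part (b).* Shrink every menu that does not have exactly two elements to a single strategy. Sums and differences of independent standard Gaussian vectors are independent, so
$$\sqrt2\,\mathbf b=\mathbf v+\sum_i\epsilon_i\mathbf g_i.$$
Here there are at least $\nu N$ free signs $\epsilon_i$, the $\mathbf g_i$ are independent standard Gaussian vectors, and $\mathbf v$ is an independent centered Gaussian vector with covariance at most $2NI$.

We first cancel most of $\mathbf v$. Let $k=\lfloor|\mathbf v|\sqrt{\pi/2}\rfloor$, which is at most $2\sqrt{Nd}$ w.h.p. For $i\le k$, set $\epsilon_i=-\operatorname{sign}(\mathbf g_i\cdot\mathbf v)$, and put $\mathbf v'=\mathbf v+\sum_{i\le k}\epsilon_i\mathbf g_i$. Given $\mathbf v$, the component of $\mathbf v'$ along $\mathbf v$ has mean $O(1)$ and variance at most $k$. The orthogonal component is Gaussian with covariance $kI$. Hence $|\mathbf v'|^2\le3d\sqrt{Nd}$ w.h.p.

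For small $\alpha$, there remain $n\ge\nu N/2$ signs, whose vectors are independent of $\mathbf v'$. Take the family $\mathbf X=n^{-1/2}\sum_{i>k}\epsilon_i\mathbf g_i$, with
$$\mathbf u=\mathbf v'/\sqrt n,\qquad \log(1+\beta)=n/(4d).$$
Then $|\mathbf u|^2\le C_\nu\sqrt\alpha\,d$. Since $|t||\mathbf u|^2\le nt^2/8+2|\mathbf u|^4/n$, the bound (17) is at most $\exp(nt^2/4+2|\mathbf u|^4/n)$. For a random pair, $t$ is an average of $n$ independent signs, so $\mathbf Ee^{nt^2/4}\le\sqrt2$. Thus (18) gives
$$\sqrt2\min|\mathbf b|\le\sqrt n\,W\le C_\nu N\beta^{-1/2}+2|\mathbf u|^2+o(N).$$
Finally, $\beta\ge e^{\nu/(9\alpha)}-1$, so the right side is at most $C_\nu\sqrt\alpha\,d$ for small $\alpha$. Hence $Q\le C_\nu\alpha$. ∎
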